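\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\SM}{\textsc{Stable Marriage}}
\newcommand{\GSM}{\textsc{Globally Stable Marriage}}
\newcommand{\PSM}{\textsc{Pair Stable Marriage}}
\newcommand{\sh}[2]{#1\langle #2\rangle}
\newcommand{\Opp}{\mathrm{Opp}}
\newcommand{\rest}{\mathrm{rest}}

\title{Stable Marriage with Two Layers of Preferences:\\ A Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Niedermeier, and Skowron proved that it is NP-hard to decide whether two \SM{} instances on the same agents, both with strict and complete preference lists, have a stable matching in common. We give a short, self-contained proof of this theorem. The reduction starts from ordinary 3-SAT, has no variable gadgets, and is specified by four patterns of preference lists. One layer consists of copies of the cyclic instance with nine agents per side, and selects a literal in each clause. The other layer forbids the selection of complementary literals.
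\end{abstract}

\section{Introduction}\label{sec:intro}

A matching sometimes has to withstand more than one set of preferences. The agents may judge each other by several criteria, or they may have to be matched before anyone knows which of several scenarios will occur. Chen, Niedermeier, and Skowron~\cite{CNS} model this by giving every agent one preference list in each of $\ell$ \emph{layers}.

With one layer, this is the \SM{} problem of Gale and Shapley~\cite{GS}. Two equally large sets of agents rank each other, and they are to be matched so that no two agents would both prefer each other to their partners. Such a \emph{stable} matching always exists and can be computed in polynomial time.

A second layer destroys the existence guarantee. For example, take agents $u_1,u_2$ on one side and $w_1,w_2$ on the other. Let $u_i$ and $w_i$ be mutual first choices in the first layer, and let $u_i$ and $w_{3-i}$ be mutual first choices in the second. Each layer then has exactly one stable matching, and the two matchings differ. The main hardness theorem of Chen et al.~\cite[Theorem~4.2]{CNS} says that deciding whether some matching is stable in both of two layers is NP-hard. The purpose of this paper is to prove that theorem simply.

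\subsection{Related work}

Chen et al.~\cite{CNS} first rewrite a 3-SAT formula so that its clauses have prescribed sign patterns. They then combine a variable gadget with four kinds of clause gadgets, and distribute the literals of each clause over the two layers.

The closest other work is by Miyazaki and Okamoto~\cite{MO}, who speak of \emph{jointly stable} matchings. They proved NP-completeness for two layers of incomplete lists of length at most four. Their reduction already uses nine agents per side for each clause, arranged in three blocks that belong to the three literals and are coordinated by one of the layers. This layout is therefore not new here. They coordinate the blocks through individually placed list entries and store the truth values in separate gadgets. Earlier, Aziz et al.~\cite{Aziz} had proved NP-completeness with more than two layers, in the language of uncertain preferences, using three-state gadgets to encode graph colorings.\footnote{The gadgets of \cite{Aziz,MO} are described from memory. None of our proofs depends on these descriptions.}

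Gangam et al.~\cite{GMRV} give a polynomial-time algorithm for two layers when, on one of the sides, at most one agent changes its list. For the hardness of the general case they refer to~\cite{MO}. Bentert et al.~\cite{BBHK} study multi-layer stability with approval preferences in place of strict lists.

Several of our tools are standard. Viewing satisfiability as the choice of one literal per clause, with no two choices complementary, is the idea of Karp's reduction to \textsc{Clique}~\cite{Karp}. The cyclic instance with three agents per side appears in~\cite{GS}, and it is well known that the stable matchings of a cyclic instance are its shifts. We also use the observation that, in a stable matching, nobody does worse than an agent who ranks them first. Antony and Borse~\cite[Lemmas~2 and~10]{AB} use both facts in a recent reduction for a roommates problem. As in \cite{CNS,AB}, our gadgets interact through entries placed just above an agent's worst possible partner. We prove everything that we need about stable matchings.

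\subsection{Our contributions}

We reprove the theorem of Chen et al.\ at full strength, that is, for two layers of strict and complete lists. The only result we assume is the NP-hardness of 3-SAT. The simplification has two sources.
\begin{itemize}
\item[-] The three blocks of a clause are the residue classes modulo~$3$ of a single cyclic instance on~$\mathbb{Z}_9$. One extremal argument then shows that the blocks move together, and all literals can be handled in the same layer by the same rule.
\item[-] Positive literals are represented on one side of the market and negative literals on the other. Two complementary literals can then form a blocking pair directly, so neither variable gadgets nor restrictions on the formula are needed.
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. We do not obtain the additional bound on list lengths from~\cite{MO}, which concerns incomplete lists.

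Section~\ref{sec:defi} fixes the terminology, and Section~\ref{sec:main} contains the proof. In Section~\ref{sec:more} we recover the hardness results for more layers that Chen et al.\ derive from their two-layer construction.

\begin{table}[t]
\caption{The two reductions for two layers of strict and complete lists.}\label{tab:compare}
\centering
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & Chen et al.~\cite{CNS} & This paper\\
\midrule
Source problem & 3-SAT with restricted signs & 3-SAT\\
Gadgets & variables, four kinds of clauses & clauses\\
Agents & 4 per variable and 6 per clause & 18 per clause\\
Displayed list patterns & 50 & 4\\
Verification & a lemma, three claims, a case analysis & two claims\\
\bottomrule
\end{tabular}
\end{table}

\section{Definitions and Notations}\label{sec:defi}

An instance has two disjoint sets of agents $U$ and $W$ of equal size, called the \emph{sides}, and $\ell$ layers. In every layer, every agent has a \emph{preference list}, which is a strict linear order $\succ$ on the whole opposite side. A \emph{pair} consists of one agent from each side, and a \emph{matching} is a set of disjoint pairs.

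A pair $\{u,w\}\notin M$ \emph{blocks} a matching $M$ in a layer if each of $u$ and $w$ is unmatched or, in that layer, prefers the other to its partner in $M$. If no pair does so, then $M$ is \emph{stable} in that layer. The following two notions are from~\cite{CNS}.

\begin{definition}[global stability and pair stability]
Let $1\le\alpha\le\ell$. A matching is \emph{$\alpha$-layer globally stable} if it is stable in at least $\alpha$ layers. It is \emph{$\alpha$-layer pair stable} if every pair blocks it in at most $\ell-\alpha$ layers.
\end{definition}

We work with the decision version of the corresponding problem. Its hardness implies the hardness of finding a matching or reporting that there is none.

\begin{center}
\begin{minipage}{0.9\linewidth}
\GSM\\
\textbf{Input:} An instance with $\ell$ layers and an integer $\alpha$ with $1\le\alpha\le\ell$.\\
\textbf{Question:} Is there an $\alpha$-layer globally stable matching?
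\end{minipage}
\end{center}

\noindent \PSM{} asks the same question for pair stability. Both problems are in NP, since one can test every pair in every layer.

\section{All-Layers Stability for Two Layers}\label{sec:main}

The plan is to give each clause a gadget that can be matched in three ways, one for each of its literals. Every occurrence of a literal has agents called its guards, and selecting the occurrence gives them their worst possible partners in the second layer. Guards of complementary literals then block the matching exactly when both occurrences are selected.

\begin{theorem}[{\cite[Theorem~4.2]{CNS}}]\label{thm:main}
\GSM{} is NP-complete for $\alpha=\ell=2$.
\end{theorem}

\begin{proof}
We reduce from 3-SAT, the NP-hard problem of deciding whether a conjunction of clauses with three literals each is satisfiable~\cite{Karp}. Number the positions in each clause by $0,1,2$. A \emph{selection} $\sigma$ picks a position $\sigma(C)$, and thus a literal, in each clause $C$. It is \emph{consistent} if no two selected literals are complementary. A formula is satisfiable if and only if it has a consistent selection: a satisfying assignment lets us select a true literal in every clause, and the literals of a consistent selection can all be made true.

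\paragraph{Agents.}
Each clause has its own agents $u_i\in U$ and $w_i\in W$ for $i\in\mathbb{Z}_9$; we omit the clause from the notation. For $s\in\{0,\dots,8\}$, the pair $\{u_i,w_{i+s}\}$ has \emph{shift} $s$.

For $k\in\{0,1,2\}$, the six agents of the clause whose index is congruent to $k$ modulo $3$ form \emph{block}~$k$, which represents the literal in position $k$. The pairs inside blocks are those of shift $0$, $3$, or~$6$. For an agent $a$ and an integer $r$, let $\sh{a}{r}$ be the agent that forms with $a$ the pair of shift $3r \bmod 9$. Thus $\sh{u_i}{r}=w_{i+3r}$ and $\sh{w_i}{r}=u_{i-3r}$.

The \emph{guards} of a block are its three agents in $U$ if its literal is positive, and its three agents in $W$ if its literal is negative. Its other three agents are \emph{helpers}. For a guard $g$, let $\Opp(g)$ list, in any order, the guards of all blocks in the instance whose literal is complementary to that of $g$'s block. These agents are on the side opposite to $g$ and outside the block of $g$.

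\paragraph{Preference lists.}
Below, ``rest'' stands for all remaining agents of the opposite side, in any order. In every clause we use the following lists.
\begin{alignat*}{3}
&\text{Layer 1, for } i\in\mathbb{Z}_9\text{:}\qquad
  & u_i\colon\;& w_i\succ w_{i+1}\succ\dots\succ w_{i+8}\succ\rest,\\
& & w_i\colon\;& u_{i-8}\succ\dots\succ u_{i-1}\succ u_i\succ\rest.\\[1ex]
&\text{Layer 2, in block } k\text{:}\qquad
  & \text{guard } g\colon\;& \sh{g}{k+1}\succ\sh{g}{k+2}\succ\Opp(g)\succ\sh{g}{k}\succ\rest,\\
& & \text{helper } h\colon\;& \sh{h}{k}\succ\sh{h}{k+2}\succ\sh{h}{k+1}\succ\rest.
\end{alignat*}
In layer~1, agents in $U$ prefer smaller shifts and agents in $W$ prefer larger ones. In layer~2, the guards and the helpers of a block rank the shifts $0,3,6$ in opposite orders. The lists can be computed in polynomial time.

For a selection $\sigma$, let $M_\sigma$ be the perfect matching that contains, for each clause $C$, the nine pairs of shift $3\sigma(C)$.

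\begin{claim}\label{cl:shape}
Every matching $M$ that is stable in both layers equals $M_\sigma$ for some selection $\sigma$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
In layer~2, a helper $h$ of block $k$ is the first choice of the guard $\sh{h}{k+1}$. These two would block $M$ if $h$ were not matched inside its block. So the three helpers of every block are matched to its three guards. Hence $M$ is perfect, and each of its pairs has shift $0$, $3$, or $6$.

Fix a clause, and let $s$ be the largest shift that $M$ uses in it. We show that all nine pairs of $M$ in this clause have shift $s$. This is clear for $s=0$, so let $s>0$ and $\{u_i,w_{i+s}\}\in M$. In layer~1, agent $u_i$ prefers $w_{i+s-1}$ to its partner. By stability, $w_{i+s-1}$ is matched with a shift larger than $s-1$, and by maximality this shift is $s$. Thus $\{u_{i-1},w_{i-1+s}\}\in M$. Repeating the step from $i$ to $i-1$ reaches all of $\mathbb{Z}_9$.
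\end{proof}

\begin{claim}\label{cl:stable}
The matching $M_\sigma$ is stable in both layers if and only if $\sigma$ is consistent.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
In both layers, every agent prefers its partner in $M_\sigma$ to everyone in ``rest''. So a blocking pair of layer~1 lies inside a clause, and a blocking pair of layer~2 lies inside a block or consists of guards of complementary literals.

The two agents of a pair inside a clause (in layer~1) or inside a block (in layer~2) are matched with the same shift, and they rank the shifts in opposite orders. They cannot both prefer another shift to the present one, so they do not block.

A guard $g$ of block $k$ prefers an agent of $\Opp(g)$ to its partner in layer~2 exactly when that partner is $\sh{g}{k}$, that is, when $\sigma$ picks position $k$ in the clause of $g$. Hence two guards of complementary literals block $M_\sigma$ exactly when both of their positions are selected.
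\end{proof}

By the two claims, some matching is stable in both layers if and only if there is a consistent selection, that is, if and only if the formula is satisfiable.
\end{proof}

\section{Multi-Layer Stable Marriage with More Layers}\label{sec:more}

Chen et al.\ extend their theorem to other values of $\alpha$ and $\ell$ by padding \cite[Corollary~4.3 and Propositions~4.4, 5.1, and~5.4]{CNS}. Their ideas of repeating layers and of adding mutually incompatible layers also apply to our construction. We write $P_1$ and $P_2$ for the two layers in the proof of Theorem~\ref{thm:main}.

\subsection{NP-hardness for global stability}

\begin{proposition}
For all fixed $\alpha$ and $\ell$ with $2\le\alpha\le\ell$, \GSM{} is NP-hard.
\end{proposition}

\begin{proof}
By repeating clauses, we may assume that their number $m$ exceeds $\ell-\alpha$. Index them by $\mathbb{Z}_m$. For $1\le t\le\ell-\alpha$, let $J_t$ be the perfect matching that pairs $u_i$ of clause $j$ with $w_i$ of clause $j+t$, for all $i$ and $j$. These matchings are distinct, and none has a pair inside a clause.

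Take one copy of $P_1$ and $\alpha-1$ copies of $P_2$. For each $t$, add a layer in which the partners under $J_t$ rank each other first, so that $J_t$ is its only stable matching. The matching $J_t$ is blocked in $P_1$ by any pair inside a clause. It is blocked in $P_2$ by $\{h,\sh{h}{k+1}\}$ for any helper $h$ of a block $k$. So $J_t$ is stable in just one layer. Since $\alpha\ge2$, an $\alpha$-layer globally stable matching is therefore stable in none of the added layers. Exactly $\alpha$ layers remain, so a matching is $\alpha$-layer globally stable if and only if it is stable in $P_1$ and $P_2$.
\end{proof}

\subsection{NP-hardness for pair stability}

\begin{proposition}
For all fixed $\alpha$ and $\ell$ with $\lceil\ell/2\rceil<\alpha\le\ell$, and in particular for $\alpha=\ell\ge2$, \PSM{} is NP-hard.
\end{proposition}

\begin{proof}
Take $\lceil\ell/2\rceil$ copies of $P_1$ and $\lfloor\ell/2\rfloor$ copies of $P_2$. A pair that blocks a matching in one layer blocks it in at least $\lfloor\ell/2\rfloor>\ell-\alpha$ layers. Hence a matching is $\alpha$-layer pair stable if and only if it is stable in $P_1$ and $P_2$.
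\end{proof}

\section{Open Problems and Conclusions}

In our reduction, the matchings that are stable in both layers correspond one-to-one to the consistent selections of literals. The first layer depends only on the number of clauses, and all other information about the formula is in the second. The construction leaves two questions unanswered.
\begin{enumerate}
\item[(1)] Our first layer is a union of cyclic instances with nine agents per side. What is the smallest size of these instances for which the problem stays NP-hard, the second layer being arbitrary?
\item[(2)] Miyazaki and Okamoto~\cite{MO} show that two layers of incomplete lists are tractable for length at most two and hard for length at most four. Is there an equally short reduction for lists of length at most three?
\end{enumerate}

\end{document}
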